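# A direct proof that static routing suffices under the unitary single-source Hose model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Frangioni, Pascali and Scutellà proved that, under the single-source Hose model with unitary bounds, every capacity allocation that admits a dynamic routing also admits a static one. We prove this in three lines from the definitions. The proof keeps their routing template and needs neither their interpolation of routings nor domination between demands. It covers splittable and unsplittable routing, on directed and undirected networks, at once. The same argument works whenever the demands are bounded above by convex combinations of feasible demands with disjoint supports. For a single source and splittable routing, we show that this condition is also necessary if the equivalence is to hold on every directed network.

**Keywords**: *Robust network design, Static routing, Dynamic routing, Hose model.*

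## 1 Introduction

Consider a network $\mathcal G=(\mathcal V,\mathcal A)$ with $n$ nodes, $m$ arcs and unit capacity costs $c\in\mathbb R^m_+$. A set $\mathcal K$ of $k$ commodities is given, each with an origin and a destination. Their demands are only known to lie in a non-empty polytope $\mathcal D\subseteq\mathbb R^k_+$. *Robust network design* (RND) asks for the cheapest capacities on which any one vector of $\mathcal D$ can be routed.

The routing is *dynamic* if it may be chosen after the demand is known, and *static* if it is fixed beforehand. It is *unsplittable* if each commodity must follow one path, and *splittable* otherwise. In the *Hose* model [5, 6], $\mathcal D$ is defined by bounds on the traffic sent and received by each node. The model is *single-source* if only one node sends, and *unitary* if the bounds equal one.

Splittable static RND is tractable whenever one can separate over $\mathcal D$ efficiently [2]. Splittable dynamic RND is co$\mathcal{NP}$-hard already for the single-source Hose model [4, 10]. For general polytopes it has no constant-factor approximation unless $\mathcal P=\mathcal{NP}$ [1]. The two optimal costs can differ by a factor $\Omega(\log n)$ on undirected single-source Hose instances [9].

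Frangioni, Pascali and Scutellà [7, Theorem 3] showed that the gap disappears in the unitary single-source case. Their proof has four steps:

1. Routings for finitely many demands are interpolated over the convex hull of those demands, and flow conservation and capacities are verified for the result.
2. Oriolo's characterization of total domination [11] reduces the polytope to a simplex.
3. On that simplex, the interpolated routing is computed and found to be constant.
4. The load of this constant routing is bounded arc by arc.

They later extended the result to polytopes whose dominant vertices have disjoint supports [8]. Another approach passes through routings that are affine in the demand. Affine policies are optimal over a simplex [3], and Poss and Raack [12] give conditions under which dynamic routing reduces to affine routing, and affine routing to static routing.

This paper shows that no intermediate routing, interpolated or affine, is needed. The static routing can be read directly from the hypothesis, so steps 1–3 disappear and step 4 becomes one line. The template is the one reached in [7, equation (11)], and our inequality is a shortened form of the last estimate in that proof. What we contribute is the observation that these two ingredients stand on their own.

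Two related facts are also known. The dynamic single-source problem contains a fractional relaxation of the Steiner tree problem [4], and [9, Section 2.4] gives a formula for the capacity that a static single-source template needs. We know of no written proof as short as the one below, although so brief an argument may well be folklore. Our step-by-step comparison is with [7]; for [8] and [12] we rely on the published abstracts.

Section 2 gives the definitions and Section 3 the whole proof. Section 4 applies the same argument to other polytopes. Section 5, which the earlier sections do not use, proves by two examples a converse that we have not found in the literature.

## 2 The model

Inequalities between vectors are componentwise. For each commodity $q\in\mathcal K$, let $\mathcal Y^q\subseteq\mathbb R^m_+$ be the set of load vectors of the permitted ways of sending one unit of $q$.

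- For splittable routing, $\mathcal Y^q$ consists of the unit flows in $[0,1]^m$ from the origin of $q$ to its destination.
- For unsplittable routing, it consists of the incidence vectors of paths between these nodes. One may instead take all $0$–$1$ unit flows, as in [7, Corollary 2].
- On an undirected network, it consists of the corresponding vectors of edge loads.

Theorems 1 and 2 hold for any choice of the sets $\mathcal Y^q$. A *routing template* is a family $y=(y^q)_{q\in\mathcal K}$ with $y^q\in\mathcal Y^q$ for each $q$. A *capacity allocation* is a vector $x\in\mathbb R^m_+$.

**Definition 1** (static routing) *For a routing template $y$, the pair $(y,x)$* supports $\mathcal D$ *if $\sum_{q\in\mathcal K}d_q\,y^q\le x$ for all $d\in\mathcal D$.*

**Definition 2** (dynamic routing) *The allocation $x$* supports $\mathcal D$ *if every $d\in\mathcal D$ has a routing template $y(d)$ with*

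$$\sum_{q\in\mathcal K}d_q\,y(d)^q\le x. \tag{1}$$

Following [7], we write $OPT(F)$ and $OPT(G)$ for the least cost $c^\top x$ under splittable and unsplittable static routing. The dynamic counterparts are $OPT(F\ dyn)$ and $OPT(G\ dyn)$.

When all commodities leave one source $r$, we identify them with their destinations $t\in\mathcal T\subseteq\mathcal V\setminus\{r\}$. The single-source Hose polytope and its unitary case are

$$\mathcal D_{Ss}=\Big\{d\in\mathbb R_+^{\mathcal T}:\ \sum_{t\in\mathcal T}d_t\le b^{out}_r,\ \ d_t\le b^{in}_t\ \ (t\in\mathcal T)\Big\},\qquad \mathcal D_{Uss}=\Big\{d\in\mathbb R_+^{\mathcal T}:\ \sum_{t\in\mathcal T}d_t\le1\Big\}.$$

We denote the $t$-th unit vector by $e^t$.

## 3 Static versus dynamic routing: the direct proof

**Theorem 1** [7, Theorem 3 and Corollary 2] *In each routing model of Section 2, an allocation $x$ supports $\mathcal D_{Uss}$ if and only if $(z,x)$ supports $\mathcal D_{Uss}$ for some routing template $z$.*

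**Proof.** A static routing is a dynamic one. Conversely, let $x$ support $\mathcal D_{Uss}$. For each $t\in\mathcal T$, condition (1) at $d=e^t$ gives some $z^t\in\mathcal Y^t$ with $z^t\le x$. The template $z=(z^t)_{t\in\mathcal T}$ then satisfies, for every $d\in\mathcal D_{Uss}$,

$$\sum_{t\in\mathcal T}d_t\,z^t\ \le\ \Big(\sum_{t\in\mathcal T}d_t\Big)\,x\ \le\ x.\qquad\blacksquare$$

In words, each destination is always served as it would be if it were alone. Each $z^t$ is taken unchanged from $\mathcal Y^t$, so there is no flow conservation or integrality to verify.

**Corollary 1** *Under $\mathcal D_{Uss}$ one has $OPT(F\ dyn)=OPT(F)$ and $OPT(G\ dyn)=OPT(G)$, and splittable dynamic RND is solvable in polynomial time.*

**Proof.** By Theorem 1, the static and dynamic problems have the same feasible allocations. By its proof, these are the $x$ such that every $t$ has some $z^t\in\mathcal Y^t$ with $z^t\le x$. For splittable routing, minimizing $c^\top x$ under these constraints is a linear program with $O(mk)$ variables and $O((m+n)k)$ constraints. ■

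## 4 Generalizations

### 4.1 Demands with disjoint supports

In this subsection the commodities may have different origins.

**Definition 3** *$\mathcal D$ is* block dominated *if there are $d^1,\dots,d^p\in\mathcal D$, $p\ge 1$, with pairwise disjoint supports, such that every $d\in\mathcal D$ satisfies*

$$d\le\sum_{h=1}^p\lambda_hd^h\quad\text{for some }\lambda\ge0\text{ with }\sum_{h=1}^p\lambda_h\le1. \tag{2}$$

The next statement is the result of [8], with dominance understood componentwise.

**Theorem 2** *In each routing model of Section 2, if $\mathcal D$ is block dominated and $x$ supports $\mathcal D$, then $(z,x)$ supports $\mathcal D$ for some routing template $z$.*

**Proof.** Put $z^q=y(d^h)^q$ if $q$ lies in the support of $d^h$, and $z^q=y(d^1)^q$ if it lies in none of the supports. By (1), $\sum_q d^h_qz^q\le x$ for each $h$. For $d$ and $\lambda$ as in (2), since $z\ge0$,

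$$\sum_q d_qz^q\ \le\ \sum_h\lambda_h\sum_q d^h_qz^q\ \le\ \sum_h\lambda_h\,x\ \le\ x.\qquad\blacksquare$$

### 4.2 Hose bounds other than one

Both extensions in [7, Section 4] follow.

**Corollary 2** *Static and dynamic routing have the same feasible allocations under $\mathcal D_{Ss}$ if*

$$\sum_{t\in\mathcal T}b^{in}_t\le b^{out}_r\qquad\text{or}\qquad b^{out}_r\le\min_{t\in\mathcal T}b^{in}_t. \tag{3}$$

**Proof.** Apply Theorem 2 with the single vector $(b^{in}_t)_{t\in\mathcal T}$ in the first case, and with the vectors $b^{out}_re^t$, $t\in\mathcal T$, in the second. ■

## 5 Two examples and a converse

Throughout this section there is a single source $r$, networks are directed, and routing is splittable. We fix a polytope $\mathcal D\subseteq\mathbb R^{\mathcal T}_+$ and let the network range over those in which every destination is reachable from $r$. Put $u_t=\max_{d\in\mathcal D}d_t$. We assume $u_t>0$ for all $t$, that is, every destination can receive traffic. For $q\in\mathcal T$ let

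$$N(q)=\{t\in\mathcal T:\ \text{some } d\in\mathcal D \text{ has } d_t=u_t \text{ and } d_q>0\}.$$

Note that $q\in N(q)$. Each example gives an allocation that supports $\mathcal D$, and shows what a static routing for it would imply.

**Example 1** (relays). Fix $q\in\mathcal T$ and let $R=N(q)\setminus\{q\}$. The network has the following arcs:

- $(r,t)$, of capacity $u_t$, for each $t\in\mathcal T\setminus\{q\}$;
- $(t,q)$, of capacity $u_t$, for each $t\in R$;
- $(r,q)$, of capacity

$$\rho=\max\Big\{0,\ \max_{d\in\mathcal D}\Big(d_q-\sum_{t\in R}(u_t-d_t)\Big)\Big\}.$$

This allocation $x$ supports $\mathcal D$. Serving every $t\ne q$ directly leaves capacity $u_t-d_t$ on the path $(r,t,q)$ for each $t\in R$. These paths and the arc $(r,q)$ together can carry $d_q$.

Suppose that $(z,x)$ supports $\mathcal D$, and let $t\in R$. The only arc entering $t$ is $(r,t)$, so $z^t_{rt}=1$. A demand with $d_t=u_t$ and $d_q>0$ then forces $z^q_{rt}=0$, and flow conservation gives $z^q_{tq}=0$. Hence $z^q_{rq}=1$, which requires $\rho\ge u_q>0$. Since $d\le u$ on $\mathcal D$, the definition of $\rho$ shows that

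$$\text{some } d\in\mathcal D \text{ has } d_t=u_t \text{ for all } t\in N(q). \tag{4}$$

**Example 2** (a hub). Let $S\subseteq\mathcal T$ be such that no $d\in\mathcal D$ has $d_t=u_t$ for two different $t\in S$. By compactness, there is $\varepsilon$ with $0<\varepsilon<\min_t u_t$ such that every $d\in\mathcal D$ has $d_t>u_t-\varepsilon$ for at most one $t\in S$. The network has an extra node $w$ and the following arcs:

- $(r,t)$, of capacity $u_t-\varepsilon$ for $t\in S$ and $u_t$ for $t\in\mathcal T\setminus S$;
- $(r,w)$, and $(w,t)$ for $t\in S$, each of capacity $\varepsilon$.

This allocation $x$ supports $\mathcal D$. At most one destination exceeds the capacity of its direct arc, and its excess, which is at most $\varepsilon$, can pass through $w$.

Suppose that $(z,x)$ supports $\mathcal D$, and let $t\in S$. A demand with $d_t=u_t$ gives $u_tz^t_{rt}\le u_t-\varepsilon$, so $z^t_{rw}\ge\varepsilon/u_t$. The capacity constraint on $(r,w)$, divided by $\varepsilon$, now yields

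$$\sum_{t\in S}\frac{d_t}{u_t}\le1\qquad\text{for all } d\in\mathcal D. \tag{5}$$

**Theorem 3** *For splittable routing and a single-source polytope $\mathcal D$ with all $u_t>0$, the following are equivalent:*

*(a) $\mathcal D$ is block dominated;*

*(b) $OPT(F\ dyn)=OPT(F)$ on every directed network and for all costs $c\ge0$;*

*(c) on every directed network, whenever $x$ supports $\mathcal D$, some pair $(z,x)$ supports $\mathcal D$.*

**Proof.** (a) ⇒ (b) follows from Theorem 2.

(b) ⇒ (c). Fix a network, and let $X$ be the set of allocations that admit a static routing. Definition 1 need only be checked at the vertices of $\mathcal D$, so $X$ is a projection of a polyhedron and hence a polyhedron. It is non-empty, and $X+\mathbb R^m_+=X$. Suppose that $x\notin X$ supports $\mathcal D$. Separation gives a vector $c$ with $c^\top x<\inf_{x'\in X}c^\top x'$, and $X+\mathbb R^m_+=X$ forces $c\ge0$. This contradicts (b).

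(c) ⇒ (a). By Example 1, (4) holds for every $q$. If $t\in N(q)$, the vector in (4) has $d_t>0$, so it shows that $N(q)\subseteq N(t)$. In particular $q\in N(t)$, and exchanging $q$ and $t$ gives $N(q)=N(t)$. The distinct sets $N(q)$ therefore form a partition $T_1,\dots,T_p$ of $\mathcal T$.

Let $d^h\in\mathcal D$ be a vector given by (4) for $T_h$. If $d^h_s>0$, then $T_h\subseteq N(s)$, so $s\in N(s)=T_h$. Thus $d^h$ equals $u$ on $T_h$ and vanishes elsewhere. In particular, the vectors $d^h$ have disjoint supports.

Given $d\in\mathcal D$, put $\lambda_h=\max_{t\in T_h}d_t/u_t$, so that $d\le\sum_h\lambda_hd^h$. Let $S$ contain one maximizer from each $T_h$. No vector of $\mathcal D$ attains both $u_s$ and $u_t$ for distinct $s,t\in S$, because $t\notin N(s)$. Example 2 therefore applies, and (5) gives $\sum_h\lambda_h\le1$. ■

**Corollary 3** *Under $\mathcal D_{Ss}$ with positive bounds, $OPT(F\ dyn)=OPT(F)$ holds on every directed network and for all costs $c\ge0$ if and only if (3) holds.*

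**Proof.** Sufficiency is Corollary 2. For necessity, note that $u_t=\min\{b^{in}_t,b^{out}_r\}$. Suppose that the second condition in (3) fails, so that $b^{in}_s<b^{out}_r$ for some $s$. Then $s\in N(q)$ for every $q$, and the partition in the proof of Theorem 3 has one block. Hence $u\in\mathcal D_{Ss}$, and $\sum_tu_t\le b^{out}_r$. Since $0<u_s<b^{out}_r$, every $u_t$ is smaller than $b^{out}_r$ and so equals $b^{in}_t$. This gives the first condition in (3). ■

## 6 Conclusions

Under $\mathcal D_{Uss}$, static and dynamic routing coincide because each destination has a unit routing that fits within $x$, and the demands sum to at most one. The same reasoning covers all block dominated polytopes. For a single source and splittable routing, these are the only polytopes for which the equivalence holds on every directed network.

The authors of [7] ask whether static and dynamic routing can have the same optimum when the number of dominant demands is not polynomial. Every componentwise maximal vertex of a block dominated polytope is one of the vectors $d^h$, so there are at most $k$ such vertices. The answer is thus negative for single-source polytopes and splittable routing, if equality is required on all directed networks and for all non-negative costs. We have not proved a converse for several sources, for undirected networks or for unsplittable routing.
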